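# Chi-Square Scans are Near-Optimal for Every Gaussian Mean Detection Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from $\mathcal N(\theta,I_N)$, we wish to decide whether $\theta=0$ or $\theta$ lies in a known set $\Theta\subseteq\mathbb R^N$. The simplest general recipe is a *chi-square scan*: choose a list of subspaces, run a chi-square test on each, and set the thresholds by a union bound. We prove that for every set $\Theta$ and every error probability $\delta\le 1/4$, some chi-square scan has sample complexity within a factor $\exp(O(\sqrt{\log N\log\log N}))=N^{o(1)}$ of the minimax optimum. For entrywise nonnegative signals, one-dimensional subspaces suffice and the factor is $O(\log N)$. A factor $\Omega(\log N/\log\log N)$ can be necessary even there. These results concern samples, not running time. Our starting point is the conditioning argument used to show that majority-of-three is an optimal PAC learner. To handle signed signals, we prove a new inequality between the second and third Hermite levels of a convex function.

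## 1 Introduction

In Gaussian mean detection [Ingster and Suslina, 2003], the tester receives $n$ samples from $\mathcal N(\theta,I_N)$, or equivalently the single vector

$$Y=\sqrt n\,\theta+\xi,\qquad \xi\sim\mathcal N(0,I_N).$$

It must distinguish $\theta=0$ from $\theta\in\Theta$ with both error probabilities at most $\delta$. Different choices of $\Theta$ give sparse and smooth signal detection, planted weighted subgraphs, and spiked matrices and tensors. Another choice gives the problem of testing whether labels with Gaussian noise on $N$ fixed points contain a function from a given class.

The most basic test fixes a subspace $V$ and rejects when the projection $P_VY$ is too long. If $V$ has dimension $d$ and the test has level $e^{-t}$, it detects $\theta$ once $n\|P_V\theta\|^2$ exceeds a constant multiple of

$$\psi(d,t):=\sqrt{dt}+t. \tag{1}$$

A *chi-square scan* runs this test on several subspaces $V_i$, at levels $e^{-t_i}$ that sum to at most $\delta$. Such tests are classical for smooth and sparse alternatives [Spokoiny, 1996, Baraud, 2002, Baraud et al., 2003].

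Their optimality has been studied one family of alternatives at a time. Addario-Berry et al. [2010] considered arbitrary families of planted sets, and gave upper and lower bounds that match in many examples but not in general. For planted subgraphs of dense random graphs, Elimelech and Huleihel [2025] found that counting edges, checking degrees and scanning for a dense subgraph essentially suffice. It is natural to ask whether the success of such simple tests is a general fact. An arbitrary $\Theta$ may satisfy cubic or higher-order relations, and it is not apparent why a test that exploits them should not save a polynomial number of samples.

A tool for this question comes from PAC learning. Velegkas [2026] proved that the majority of three empirical risk minimizers is an optimal learner, as did Rawal and Zhivotovskiy [2026] independently. The argument bounds the mean of a random error set *conditionally on an arbitrary event*, at a price logarithmic in the probability of that event. It then deduces exponential tails for the overlap of two independent copies. In detection, the failure of every scan yields a prior with a conditional bound of the same kind. The deduction, however, relies on the nonnegativity of indicator functions, which a general signal does not have.

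**Main contribution.** Let $n^\star$ be the minimax sample complexity. Define the geometric quantity

$$n_{\rm scan}(\Theta,\delta):=\inf_{\substack{(V_i,t_i)_i\\ \sum_i e^{-t_i}\le\delta}}\ \sup_{\theta\in\Theta}\ \min_i\ \frac{\psi(\dim V_i,t_i)}{\|P_{V_i}\theta\|^2}. \tag{2}$$

We prove that for every $N\ge3$, every nonempty $\Theta\subseteq\mathbb R^N$ and every $\delta\le1/4$,

$$e^{-C\sqrt{\log N\log\log N}}\;n_{\rm scan}\ \le\ n^\star\ \le\ 12\,n_{\rm scan}.$$

Thus quadratic statistics and a union bound always attain the optimal polynomial order of the sample complexity. No convexity, symmetry or sparsity is assumed. The list of subspaces may be exponentially long, so higher-order statistics can still save computation.

**Related work.** The general route to lower bounds is to bound the second moment of a mixture likelihood ratio [Ingster and Suslina, 2003]. A recent preprint [arXiv:2612.47594, Theorem 2] compares the smallest such moment with the largest affinity for general sets of shifts. The resulting test is the likelihood ratio of an extremal prior. Our theorem instead identifies a simple form that a near-optimal test can always take. In this respect it resembles the conjecture of Kahn and Kalai [2007], proved by Park and Pham [2024], that union bounds locate the threshold of every monotone property up to a logarithm.

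Our inequality for convex functions is an analogue of the inequality of Talagrand [1996] between the first two Fourier levels of a monotone Boolean function. Higher-level versions of that inequality underlie the noise sensitivity theorem of Benjamini et al. [1999]. The analogy between monotonicity and convexity is developed by De et al. [2022].

## 2 Setting and main results

Throughout, $N\ge3$, $\delta\in(0,1/4]$, $\ell:=\log N$ and $L:=\log(1/\delta)$, with natural logarithms. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $c,C$ denote positive absolute constants.

We allow real sample sizes. For nonempty $\Theta$, let $n^\star(\Theta,\delta)$ be the infimum of those $n$ for which some test based on $Y$ errs with probability at most $\delta$, under $\theta=0$ and under each $\theta\in\Theta$. The infimum in (2) is over finite lists of nonzero subspaces. Let $n_{\rm line}\ge n_{\rm scan}$ be the same quantity restricted to one-dimensional subspaces.

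### 2.1 Main theorem

**Theorem 2.1.** *For every nonempty $\Theta\subseteq\mathbb R^N$ and every $\delta\in(0,1/4]$,*

$$\tfrac1{12}\,n^\star(\Theta,\delta)\ \le\ n_{\rm scan}(\Theta,\delta)\ \le\ e^{C\sqrt{\log N\log\log N}}\;n^\star(\Theta,\delta).$$

*Moreover, for every $n>12\,n_{\rm scan}$, some chi-square scan has both errors at most $\delta$.*

For nonnegative signals, including all families of planted sets, we obtain a sharper bound with simpler tests.

**Theorem 2.2.** *For every nonempty $\Theta\subseteq[0,\infty)^N$ and every $\delta\in(0,1/4]$,*

$$n_{\rm line}(\Theta,\delta)\le 600\log N\cdot n^\star(\Theta,\delta).$$

Nonnegativity is needed here. For the unit sphere and $\delta=1/4$, concentration of measure gives $n_{\rm line}=\Omega(N)$, while a single chi-square test gives $n^\star=O(\sqrt N)$.

The next result shows that Theorem 2.2 is tight up to a factor $\log\log N$, and that the factor in Theorem 2.1 cannot be constant.

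**Proposition 2.3.** *For all sufficiently large $N$ there is $\Theta\subseteq\{0,1\}^N$ with $n_{\rm scan}(\Theta,1/4)\ge c\log N$ and $n^\star(\Theta,1/4)\le6\log\log N$.*

Our main technical result concerns convex functions. Call $\phi:\mathbb R^N\to\mathbb R$ *$\beta$-regular* if it is smooth, its derivatives of orders three and four are bounded, and $0\preceq\nabla^2\phi\preceq\beta I$ everywhere.

**Theorem 2.4.** *There is an absolute constant $C_0\ge2$ such that, for every $\beta$-regular $\phi$ and $G\sim\mathcal N(0,I_N)$,*

$$\|\mathbb E\nabla^3\phi(G)\|\le C_0\,\ell^4\big(\|\mathbb E\nabla^2\phi(G)\|+\beta N^{-9}\big).$$

### 2.2 Two technical tools

Let $\pi$ be a finitely supported prior. Draw $\theta\sim\pi$ and an independent Brownian motion $B$, and put $Y_t=t\theta+B_t$. Observing $Y_t$ is equivalent to having sample size $t$. The posterior mean and covariance are $m_t=\nabla\Lambda_t(Y_t)$ and $\Sigma_t=\nabla^2\Lambda_t(Y_t)$, where

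$$\Lambda_t(y):=\log\mathbb E_{\theta\sim\pi}\exp\big(\langle\theta,y\rangle-t\|\theta\|^2/2\big).$$

Define

$$q(t):=\mathbb E\|m_t\|^2,\qquad D(t):=\mathrm{KL}\big(\mathrm{Law}(Y_t)\,\|\,\mathcal N(0,tI)\big).$$

**Lemma 2.5** ([Guo et al., 2005, Payaró and Palomar, 2009]). *The process $m_t$ is a martingale in the filtration of $Y$, and*

$$D'(t)=q(t)/2,\qquad q'(t)=\mathbb E\|\Sigma_t\|^2.$$

*In particular, $q$ is nondecreasing and $D(t)\le tq(t)/2$.*

Suppose $\pi$ is supported on $\Theta$ and a test with errors at most $\delta$ exists at sample size $s$. Data processing then gives

$$D(s)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac L4. \tag{3}$$

**Lemma 2.6** ([Tropp, 2012]). *Let $M_k$ be fixed $d_1\times d_2$ matrices, let $G_k$ be independent standard Gaussians, and put*

$$\sigma^2=\max\Big\{\Big\|\sum_kM_kM_k^\top\Big\|_{\rm op},\ \Big\|\sum_kM_k^\top M_k\Big\|_{\rm op}\Big\}.$$

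*Then $X=\|\sum_kG_kM_k\|_{\rm op}$ satisfies $\mathbb P(X\ge x)\le(d_1+d_2)e^{-x^2/(2\sigma^2)}$. Consequently, $(\mathbb EX^p)^{1/p}\le C\sigma\sqrt p$ for $p\ge\max\{1,\log(d_1+d_2)\}$.*

## 3 Proof overview

Rescale so that $n_{\rm scan}>1$. A greedy attempt to build a scan must then get stuck. When it does, the uniform distribution $\pi$ on the remaining signals is *flat*: for every reweighting $Q$ of $\pi$, the matrix $\mathbb E_Q\theta\theta^\top$ is controlled by $u+\mathrm{KL}(Q\|\pi)$, where $u\approx\log(N/\delta)$. We must show that a flat prior has small $D(s)$ at some $s=N^{-o(1)}$.

Flatness cannot usefully be applied to the posterior itself. The observation can carry a great deal of information about $\theta$ even when detection is impossible. We therefore take two observations $Y,Y'$ of the same signal, each at sample size $\tau$ and with independent noise. The information they *share* satisfies

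$$I(Y;Y')=D(2\tau)-2D(\tau)\le D(2\tau).$$

Conditioning one copy on the other therefore has a cost comparable to the divergence that we are trying to bound. This controls the part of the posterior that is common to both copies, namely

$$\mathbb E[m_\tau\mid\theta]\qquad\text{and}\qquad\mathbb E[\Sigma_\tau\mid\theta]. \tag{4}$$

It remains to control the part that depends on the noise. For fixed $\theta$, the function $\Lambda_\tau(Y_\tau)$ is convex in the noise. Up to scaling, the quantities in (4) are its first two Hermite levels. Theorem 2.4 bounds the third level by the second. Applying that theorem at every point of a Brownian path controls all higher levels together, provided we reduce the sample size by a polylogarithmic factor.

Combining the two steps gives, for some $\eta=1/\mathrm{polylog}(N)$,

$$q(\eta s)\lesssim\sqrt{\ell\,q(s)\,\big(u+sq(s)\big)}+1 .$$

As long as $sq(s)\ge u$, each step gains a factor of about $\sqrt s$. The gains grow as $s$ decreases, so $O(\sqrt{\log N/\log\log N})$ steps overcome the trivial initial bound $q(1)=O(N)$.

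### 3.1 Comparison with the analysis of Velegkas [2026]

Let $Z$ be the overlap of two independent error sets. Velegkas writes $\mathbb EZ^k=\int p_k^2$, where $p_k$ is the probability of erring on $k$ prescribed points, and adds the points one at a time. The ratio $p_{k+1}/p_k$ is a conditional mean, so a bound that survives arbitrary conditioning closes the recursion. Our proof of Theorem 2.2 is a direct adaptation of this argument.

For signed signals, a product $\theta_{i_1}\cdots\theta_{i_k}$ does not define a conditioning, and there is no such ratio to control. We keep the idea of paying for conditioning by relative entropy. The positivity now comes from the posterior covariance, and the recursion runs over the sample size.

## 4 Formal Proof Details

Call a finitely supported prior $\pi$ *$u$-flat* if, for every distribution $Q$ on its support and every subspace $V$,

$$\mathbb E_Q\|P_V\theta\|^2\le4\,\psi(\dim V,h_Q),\qquad h_Q:=2u+2\,\mathrm{KL}(Q\|\pi). \tag{5}$$

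It is *$u$-flat on lines* if this holds whenever $\dim V=1$. The proofs of the next two lemmas are in Appendix A.

**Lemma 4.1.** *Suppose $n_{\rm scan}(\Theta,\delta)>1$. Then either $n^\star(\Theta,\delta)\ge1/18$, or there is a $u$-flat prior supported on $\{\theta\in\Theta:\|\theta\|^2\le9N\}$, where $1\le u\le4\ell L$. The same holds with $n_{\rm line}$ and flatness on lines.*

A tensor $S=(S_{ijk})$ has three *flattenings*: the matrices whose rows are indexed by $i$, by $j$ and by $k$, respectively, and whose columns are indexed by the other two indices.

**Lemma 4.2.** *Let each index of $S$ take at most $N$ values. Suppose its three flattenings have operator norms at most $\mu_1,\mu_2,\mu_3$, respectively, where $\mu_1\ge\mu_2\ge\mu_3$. Put $A_{ij}=\sum_kS_{ijk}G_k$ with independent standard Gaussians $G_k$. Then, for $p\ge3\ell$,*

$$\big(\mathbb E\|AA^\top-\mathbb EAA^\top\|_{\rm op}^p\big)^{1/p}\le C_1\,p\,\mu_1\mu_2,$$

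*where $C_1$ is an absolute constant.*

We begin with the inequality for convex functions.

*Proof of Theorem 2.4.* By scaling, assume $\beta=1$. Write $H=\nabla^2\phi(G)$, $\bar H=\mathbb EH$ and $\kappa=\mathbb E\nabla^3\phi(G)$. We may assume $\kappa\ne0$. The tensor $T=\kappa/\|\kappa\|$ is symmetric.

*Step 1: decomposition into blocks.* The matrix $\Omega_{ii'}=\sum_{j,k}T_{ijk}T_{i'jk}$ is positive semidefinite with trace one. Choose coordinates in which it is diagonal. Let $a_*=\lceil\log_4N\rceil$ and $\mu_a=2^{-a}$, and partition the coordinates into

$$I_a=\{i:\mu_a^2/4<\Omega_{ii}\le\mu_a^2\}\quad(0\le a<a_*),\qquad I_{a_*}=\{i:\Omega_{ii}\le\mu_{a_*}^2\}.$$

Every block has $|I_a|\le4/\mu_a^2$. Let $H_a$ and $\bar H_a$ denote the principal submatrices on $I_a$. By Cauchy–Schwarz,

$$\mu_a\operatorname{tr}\bar H_a\le2\|\bar H\|. \tag{6}$$

Let $S$ be the restriction of $T$ to $I_a\times I_b\times I_c$. Its flattenings have operator norms at most $\mu_a,\mu_b,\mu_c$, since they are submatrices of the corresponding row blocks of the flattening of $T$. There are $O(\ell^3)$ such restrictions, and the numbers $\langle\kappa,S\rangle$ sum to $\|\kappa\|$. It therefore suffices to show

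$$\langle\kappa,S\rangle\le C\ell\,(\|\bar H\|+N^{-9}). \tag{7}$$

By symmetry, we may assume $\mu_a\ge\mu_b\ge\mu_c$. The three blocks need not be distinct.

*Step 2: convexity.* Gaussian integration by parts gives $\kappa_{ijk}=\mathbb E[G_iH_{jk}]$. For $j\in I_b$, put $w_j=\sum_{i,k}S_{ijk}G_ie_k$. Since $H\succeq0$,

$$\langle\kappa,S\rangle=\mathbb E\sum_je_j^\top Hw_j\le\frac{\mu_b}2\operatorname{tr}\bar H_b+\frac1{2\mu_b}\,\mathbb E\sum_jw_j^\top Hw_j. \tag{8}$$

By (6), the first term is at most $\|\bar H\|$.

*Step 3: exchanging derivatives.* Integrating by parts twice gives

$$\mathbb E\big[(G_iG_{i'}-\mathbf 1_{i=i'})H_{kk'}\big]=\mathbb E\,\partial_i\partial_{i'}\partial_k\partial_{k'}\phi(G)=\mathbb E\big[(G_kG_{k'}-\mathbf 1_{k=k'})H_{ii'}\big].$$

Multiply by $S_{ijk}S_{i'jk'}$ and sum over all five indices. With $A$ as in Lemma 4.2, we obtain

$$\mathbb E\sum_jw_j^\top Hw_j=\sum_{i,j,k,k'}S_{ijk}S_{ijk'}\bar H_{kk'}+\mathbb E\big\langle H_a,\ AA^\top-\mathbb EAA^\top\big\rangle. \tag{9}$$

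The first term on the right is at most $\mu_c^2\operatorname{tr}\bar H_c\le2\mu_b\|\bar H\|$.

The second is at most $\mathbb E[\Delta\operatorname{tr}H_a]$, where $\Delta=\|AA^\top-\mathbb EAA^\top\|_{\rm op}$. Take $p=10\ell$ and $\omega=C_1p\mu_a\mu_b$. Lemma 4.2 gives $\mathbb E[\Delta\mathbf 1_{\Delta>e\omega}]\le e^{1-p}\omega$. Since $0\le\operatorname{tr}H_a\le N$,

$$\mathbb E[\Delta\operatorname{tr}H_a]\le e\omega\big(\operatorname{tr}\bar H_a+Ne^{-p}\big)\le eC_1p\,\mu_b\big(2\|\bar H\|+N^{-9}\big).$$

Substituting these bounds into (9) and then (8) proves (7). □

We next pass from the third Hermite level to all levels. Set $K=C_0\ell^4$ and $\rho=1/(4K^2)$.

**Lemma 4.3.** *For every $\beta$-regular $\phi$,*

$$\mathbb E\big\|\mathbb E[\nabla\phi(B_1)\mid B_\rho]\big\|^2\le\|\mathbb E\nabla\phi(B_1)\|^2+\|\mathbb E\nabla^2\phi(B_1)\|^2+(\beta N^{-9})^2.$$

*Proof.* Let $\varepsilon=\beta N^{-9}$ and $f_r(t)=\mathbb E\|\mathbb E[\nabla^r\phi(B_1)\mid B_t]\|^2$. Itô's formula gives $f_1'=f_2$ and $f_2'=f_3$.

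Conditionally on $B_t$, apply Theorem 2.4 to the $\beta$-regular function

$$g\mapsto\frac{\phi(B_t+\sqrt{1-t}\,g)}{1-t}.$$

Squaring and taking expectations gives $(1-t)f_3(t)\le2K^2(f_2(t)+\varepsilon^2)$. Hence $f_2'\le4K^2(f_2+\varepsilon^2)$ on $[0,1/2]$. By Grönwall's inequality, $f_2(t)\le e(f_2(0)+\varepsilon^2)$ for $t\le\rho$. Integrate over $[0,\rho]$ and use $e\rho\le1$. □

The following lemma is the one-step estimate of our recursion.

**Lemma 4.4.** *Let $u\ge1$, and let $\pi$ be $u$-flat and supported on $\{\|\theta\|^2\le9N\}$. With $\eta=\rho/4$, for every $s\in(0,1]$,*

$$q(\eta s)\le24\sqrt{\ell\,q(s)\,\big(u+sq(s)\big)}+1 .$$

*Proof.* Apply the mean value theorem to $t\mapsto tq(t)$ to choose $\tau\in[s/4,s/2]$ with $q(\tau)+\tau q'(\tau)\le2q(s)$. Abbreviate $Y=Y_\tau$, $m=m_\tau$ and $\Sigma=\Sigma_\tau$, and let $\Phi=(m,\sqrt\tau\,\Sigma)$. By Lemma 2.5,

$$\mathbb E\|\Phi\|^2\le2q(s). \tag{10}$$

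*Step 1: removing the noise.* For fixed $\theta$, the function $\phi(g)=\Lambda_\tau(\tau\theta+\sqrt\tau g)/\sqrt\tau$ is $9N$-regular. At $g=B_\tau/\sqrt\tau$, its gradient is $m$ and its Hessian is $\sqrt\tau\,\Sigma$. The martingale property, Jensen's inequality and Lemma 4.3 give

$$q(\eta s)\le q(\rho\tau)\le\mathbb E\big\|\mathbb E[m\mid\theta,B_{\rho\tau}]\big\|^2\le\mathbb E\big\|\mathbb E[\Phi\mid\theta]\big\|^2+1. \tag{11}$$

*Step 2: a second copy.* Given $\theta$, let $Y'$ be an independent copy of $Y$, with corresponding $m',\Sigma',\Phi'$. By Cauchy–Schwarz and (10),

$$\mathbb E\big\|\mathbb E[\Phi\mid\theta]\big\|^2=\mathbb E\langle\Phi,\Phi'\rangle\le\sqrt{2q(s)\ \mathbb E\big\|\mathbb E[\Phi'\mid Y]\big\|^2}. \tag{12}$$

Using fresh randomness, draw $\theta'$ from the posterior given $Y'$. Its marginal law is $\pi$. Let $Q_Y$ be its conditional law given $Y$, and put $h=h_{Q_Y}$.

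The sum $Y+Y'$ is sufficient for $\theta$, so the divergence of $(Y,Y')$ from two independent null observations is $D(2\tau)$. This divergence also equals $I(Y;Y')+2D(\tau)$. Therefore

$$\mathbb E\,\mathrm{KL}(Q_Y\|\pi)=I(Y;\theta')\le I(Y;Y')\le D(2\tau)\le sq(s)/2,$$

and so

$$\mathbb Eh\le2\big(u+sq(s)\big). \tag{13}$$

*Step 3: applying flatness.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of

$$M:=\mathbb E[\theta'\theta'^\top\mid Y]=\mathbb E[m'm'^\top+\Sigma'\mid Y].$$

Applying (5) to the span of the top $d$ eigenvectors gives $\lambda_d\le4(\sqrt{h/d}+h/d)$. Considering $d\le h$ and $d>h$ separately, and using $h\ge1$, we obtain

$$\lambda_1\le8h,\qquad\min\{\lambda_d,\lambda_d^2\}\le64h/d. \tag{14}$$

In particular, $\|\mathbb E[m'\mid Y]\|^2\le8h$.

Now let $X=\mathbb E[\Sigma'\mid Y]$, so that $0\preceq X\preceq M$. We claim that also $\tau X^2\preceq M$. Write $Y'=\tau\theta+\sqrt\tau G'$. For every vector $v$, integration by parts and Bessel's inequality give

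$$\tau\big\|\mathbb E[\Sigma'v\mid\theta]\big\|^2=\big\|\mathbb E[G'\langle m',v\rangle\mid\theta]\big\|^2\le\mathbb E[\langle m',v\rangle^2\mid\theta].$$

Average over $\theta$ given $Y$. Conditional independence and Jensen's inequality yield $\tau\|Xv\|^2\le v^\top Mv$, which proves the claim.

Eigenvalues are monotone in the semidefinite order, and $\tau\le1$. Hence (14) gives

$$\tau\|X\|^2\le\sum_{d=1}^N\min\{\lambda_d,\lambda_d^2\}\le64h(1+\ell).$$

Thus $\|\mathbb E[\Phi'\mid Y]\|^2\le136\,\ell h$. Combining this with (11), (12) and (13) proves the lemma, since $\sqrt{544}<24$. □

Iterating gives a bound on the divergence of every flat prior.

**Lemma 4.5.** *There is $s_*\in(0,1]$, depending only on $N$, with $s_*\ge e^{-C\sqrt{\log N\log\log N}}$, such that every prior as in Lemma 4.4 satisfies $D(s)\le su/(2s_*)$ for all $s\le s_*$.*

*Proof.* The function $y(s)=sq(s)/u$ is nondecreasing, and $y(1)\le9N$. Suppose $s\le1$ and $y(s)\ge1$. Then $\sqrt s\,q(s)\ge1$, so Lemma 4.4 gives $q(\eta s)\le35\sqrt{\ell s}\,q(s)$. Since $35\eta\sqrt\ell\le1$,

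$$y(\eta s)\le\sqrt s\;y(s).$$

Applying this at $s=1,\eta,\dots,\eta^{j-1}$ shows that

$$y(\eta^j)\le\max\{1,\ 9N\eta^{j(j-1)/4}\}.$$

Choose $j=1+\lceil2\sqrt{\log(9N)/\log(1/\eta)}\,\rceil$ and $s_*=\eta^j$. Then $y(s_*)\le1$. Since $1/\eta=16C_0^2\ell^8$,

$$\log(1/s_*)\le2\log(1/\eta)+2\sqrt{\log(9N)\log(1/\eta)}\le C\sqrt{\log N\log\log N}.$$

Finally, $D(s)\le sq(s_*)/2\le su/(2s_*)$ for $s\le s_*$. □

*Proof of Theorem 2.1.* We first analyze the scan. Let $n>12n_{\rm scan}$, and take a list in (2) whose value is less than $n/12$. With $d_i=\dim V_i$, reject if for some $i$,

$$\|P_{V_i}Y\|^2\ge d_i+2\sqrt{d_it_i}+2t_i .$$

We use the following bounds for a chi-square variable $W$ with $d$ degrees of freedom and noncentrality $b\ge0$ [Birgé, 2001, Lemma 8.1]. Each of the events

$$W\ge d+b+2\sqrt{(d+2b)t}+2t,\qquad W\le d+b-2\sqrt{(d+2b)t}$$

has probability at most $e^{-t}$.

Under the null, the rejection probability is therefore at most $\sum_ie^{-t_i}\le\delta$. For $\theta\in\Theta$, some $i$ has $b=n\|P_{V_i}\theta\|^2\ge12\psi(d_i,t_i)$. For this $i$,

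$$b-2\sqrt{(d_i+2b)t_i}\ \ge\ b/2-2\sqrt{d_it_i}-4t_i\ \ge\ 2\sqrt{d_it_i}+2t_i .$$

The scan thus misses $\theta$ with probability at most $e^{-t_i}\le\delta$.

For the other direction, suppose $n_{\rm scan}>1$. By Lemmas 4.1 and 4.5, either $n^\star\ge1/18$, or some prior on $\Theta$ has

$$D(s)\le2s\ell L/s_*<L/4\qquad\text{for all }s<s_*/(8\ell).$$

By (3), in both cases $n^\star\ge s_*/(18\ell)$.

Replacing $\Theta$ by $\sqrt x\,\Theta$ divides both $n_{\rm scan}$ and $n^\star$ by $x$. For a general $\Theta$, we conclude that $n^\star\ge xs_*/(18\ell)$ for every $0<x<n_{\rm scan}$. This proves the theorem. □

*Proof of Theorem 2.2.* By the same scaling, it suffices to show that $n_{\rm line}>1$ implies $n^\star\ge1/(600\ell)$. By Lemma 4.1, we may assume that we have a prior $\pi$ on $\Theta$ that is $u$-flat on lines, with $\|\theta\|^2\le R:=9N$. Flatness gives

$$\|\mathbb E_Q\theta\|^2\le16\big(u+\mathrm{KL}(Q\|\pi)\big)\qquad\text{for every }Q. \tag{15}$$

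Let $Z=\langle\theta,\theta'\rangle$ for independent $\theta,\theta'\sim\pi$. For $I\in[N]^k$, put $\theta_I=\theta_{i_1}\cdots\theta_{i_k}$ and $p_k(I)=\mathbb E\theta_I$, with $p_0=1$. When $p_k(I)>0$, let $Q_I$ have density $\theta_I/p_k(I)$ with respect to $\pi$. Then

$$\mathbb EZ^k=\sum_Ip_k(I)^2,\qquad\mathbb EZ^{k+1}=\sum_{I:\,p_k(I)>0}p_k(I)^2\,\|\mathbb E_{Q_I}\theta\|^2 .$$

If $p_k(I)\ge(NR)^{-k/2}$, this density is at most $(NR)^k$, so $\mathrm{KL}(Q_I\|\pi)\le4k\ell$. The remaining tuples occur only for $k\ge1$, and contribute at most $R\,N^k(NR)^{-k}\le1$ to the second sum. By (15),

$$\mathbb EZ^{k+1}\le16(u+4k\ell)\,\mathbb EZ^k+1 .$$

By induction, $\mathbb EZ^k\le\prod_{j=0}^{k-1}17(u+4j\ell)$. For $68\ell s\le1/2$, the binomial series gives

$$\mathbb Ee^{sZ}\le(1-68\ell s)^{-u/(4\ell)}\le e^{34su}.$$

The left side is the second moment of the likelihood ratio under the null. Hence Jensen's inequality gives $D(s)\le34su\le136s\ell L$. This is less than $L/4$ for $s\le1/(600\ell)$, and (3) completes the proof. □

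## 5 Conclusion

We have shown that, for testing a zero Gaussian mean against any set of alternatives in $\mathbb R^N$, a chi-square scan is optimal up to a factor $N^{o(1)}$ in the sample size. We have not determined the exact worst-case factor. For signed signals it lies between $\Omega(\log N/\log\log N)$ and $\exp(O(\sqrt{\log N\log\log N}))$, and we conjecture that it is polylogarithmic. It would also be interesting to find the corresponding statement for discrete distribution testing, with collision statistics in place of quadratic forms.

## References

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38(5):3063–3092, 2010.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606, 2002.

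Y. Baraud, S. Huet, and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Annals of Statistics*, 31(1):225–251, 2003.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90:5–43, 1999.

L. Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, pages 113–133. IMS, 2001.

A. De, S. Nadimpalli, and R. A. Servedio. Convex influences. In *ITCS*, 2022.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3):962–994, 2004.

D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

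U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Mathematical Journal*, 71(3):889–925, 1993.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16(3):495–502, 2007.

J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37(1):235–243, 2024.

M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55(8):3613–3628, 2009.

D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

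V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24(6):2477–2498, 1996.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

G. Velegkas. Majority-of-three is an optimal PAC learner. In *NeurIPS*, 2026.

## A Deferred Proofs

*Proof of Lemma 4.1.* Say that $(V,t)$ *covers* $\theta$ if $\|P_V\theta\|^2\ge\psi(\dim V,t)$, and give this pair weight $e^{-t}$. By assumption, no finite list of total weight at most $\delta$ covers $\Theta$. For the version with $n_{\rm line}$, restrict all subspaces below to be lines.

*Large signals.* Take a $1/2$-net of the unit sphere with at most $5^N$ points. Give each of the corresponding lines the parameter $t_0=N\log5+\log(2/\delta)$. Their total weight is at most $\delta/2$. Every $\theta$ has a projection of length at least $\frac78\|\theta\|$ on one of them. Since $\psi(1,t_0)\le2t_0$, they cover all $\theta$ with $\|\theta\|^2\ge3t_0$.

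Thus $\Theta_0=\{\theta\in\Theta:\|\theta\|^2<3t_0\}$ is nonempty. Note that $3t_0\le6N+3L$. If $L>N$, a point mass in $\Theta_0$ has $D(s)\le9Ls/2$, so (3) gives $n^\star\ge1/18$. From now on assume $L\le N$, so that $\|\theta\|^2\le9N$ on $\Theta_0$.

*Greedy covering.* Let $\Theta_1$ be a maximal $1$-separated subset of $\Theta_0$. A volume bound gives $|\Theta_1|\le(7\sqrt N)^N$, and hence $1+\log|\Theta_1|\le N^2$. Put $u=\log(2N^2/\delta)$, which satisfies $2\log2\le u\le4\ell L$.

Start with $\mathcal U=\Theta_1$. Suppose there is a pair $(V,t)$ such that more than $e^{u-t}|\mathcal U|$ points of $\mathcal U$ satisfy

$$\|P_V\theta\|^2\ge4\psi(\dim V,t).$$

Select this pair, delete those points, and repeat. Every selected pair has $t>u>1$.

Suppose the process empties $\mathcal U$. The fractions deleted in successive steps sum to at most $1+\log|\Theta_1|$. The selected pairs therefore have total weight at most $e^{-u}N^2=\delta/2$. Every $\theta\in\Theta_0$ is within distance one of a deleted point, so the corresponding pair satisfies $\|P_V\theta\|\ge2\sqrt\psi-1\ge\sqrt\psi$. Together with the lines above, these pairs cover $\Theta$ with weight at most $\delta$, a contradiction.

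*Flatness.* The process thus stops at a nonempty $\mathcal U$. Let $\pi$ be uniform on it. Fix $V$, and define $z(\theta)\ge0$ by $\|P_V\theta\|^2=4\psi(\dim V,z(\theta))$. The stopping condition says that $\pi(z\ge t)\le e^{u-t}$ for all $t>0$. Integrating gives $\mathbb E_\pi e^{z/2}\le2e^{u/2}$.

By the variational formula for relative entropy,

$$\mathbb E_Qz\le2\,\mathrm{KL}(Q\|\pi)+u+2\log2\le h_Q .$$

Since $\psi(d,\cdot)$ is increasing and concave, (5) follows. □

*Proof of Lemma 4.2.* We decouple and apply Lemma 2.6 twice, following the iteration method of Haagerup and Pisier [1993]. Define the slices $S_k=(S_{ijk})_{i,j}$ and $U_j=(S_{ijk})_{i,k}$. The hypotheses say that

$$\sum_kS_kS_k^\top\preceq\mu_1^2I,\qquad\sum_kS_k^\top S_k\preceq\mu_2^2I,\qquad\sum_jU_j^\top U_j\preceq\mu_3^2I .$$

For a random matrix $X$, write $|X|_p=(\mathbb E\|X\|_{\rm op}^p)^{1/p}$.

Let $A'=\sum_lG'_lS_l$ be an independent copy of $A$. The matrices $A_\pm=(A\pm A')/\sqrt2$ are again independent copies of $A$, and

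$$AA^\top-A'A'^\top=A_+A_-^\top+A_-A_+^\top .$$

By Jensen's inequality, $|AA^\top-\mathbb EAA^\top|_p\le2|AA'^\top|_p$.

Condition on $A'$ and write $AA'^\top=\sum_kG_kM_k$, where $M_k=S_kA'^\top$. Then

$$\sum_kM_k^\top M_k\preceq\mu_2^2A'A'^\top,\qquad\sum_kM_kM_k^\top=JJ^\top,$$

where $J$ is the row of blocks $(M_k)_k$. Lemma 2.6 gives

$$|AA'^\top|_p\le C\sqrt p\,\big(\mu_2|A'|_p+|J|_p\big),\qquad|A'|_p\le C\sqrt p\,\mu_1 .$$

It remains to prove that $|J|_p\le C\sqrt p\,\mu_1\mu_2$.

Write $J=\sum_lG'_lJ_l$, where $J_l$ is the row of blocks $(S_kS_l^\top)_k$. The first variance in Lemma 2.6 satisfies

$$\sum_lJ_lJ_l^\top=\sum_kS_k\Big(\sum_lS_l^\top S_l\Big)S_k^\top\preceq\mu_1^2\mu_2^2I .$$

The second is $\sum_lJ_l^\top J_l=\Gamma^\top\Gamma$, where

$$\Gamma_{(l,i),(k,i')}=\sum_jS_{ijk}S_{i'jl}.$$

Regard test vectors as matrices $x=(x_{li})$ and $y=(y_{ki'})$. By Cauchy–Schwarz,

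$$\langle x,\Gamma y\rangle=\sum_j\operatorname{tr}(U_jxU_jy)\le\Big(\sum_j\|U_jx\|^2\Big)^{1/2}\Big(\sum_j\|U_jy\|^2\Big)^{1/2}\le\mu_3^2\|x\|\|y\| .$$

Hence $\|\Gamma\|_{\rm op}\le\mu_3^2\le\mu_1\mu_2$. The dimensions of $J$ sum to at most $N+N^2\le e^p$, so Lemma 2.6 gives the required bound on $|J|_p$. □

*Proof of Proposition 2.3.* We use a sparse alternative in the regime where counting large coordinates is effective [Donoho and Jin, 2004]. Let $\Theta$ consist of the vectors in $\{0,1\}^N$ with at least $k_0=\sqrt N/(2\ell)$ ones.

At $n=6\log\ell$, count the coordinates with $Y_i\ge\sqrt n$. Under the null, the count is binomial with success probability $\alpha\le\ell^{-3}$. Under a signal with $k\ge k_0$ ones, and for large $N$, its mean is at least $N\alpha+k/4$ and its variance is at most $N\alpha+k/4$. Reject when the count exceeds $N\alpha+k_0/8$. By Chebyshev's inequality, both errors are $O(1/\ell+1/k_0)$. Hence $n^\star\le6\log\ell$ for large $N$.

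For the lower bound on $n_{\rm scan}$, let the $\theta_i$ be independent Bernoulli variables with mean $r=1/(\ell\sqrt N)$. For large $N$, we have $\mathbb P(\theta\in\Theta)>1/2$ and $\mathbb E\exp(\ell(\theta_i-r)^2/4)\le2$. The centered coordinates thus have squared sub-Gaussian norm $O(1/\ell)$.

For a subspace $V$ of dimension $d$, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] then gives, with probability at least $1-2e^{-t}$,

$$\|P_V(\theta-r\mathbf 1)\|^2\le rd+C\psi(d,t)/\ell .$$

Also $rd\le\sqrt d/\ell$ and $\|r\mathbf 1\|^2=\ell^{-2}$. For $t\ge1$, it follows that $\|P_V\theta\|^2\le C'\psi(d,t)/\ell$ with the same probability.

Consider any list with $\sum_ie^{-t_i}\le1/4$. Each $t_i$ exceeds one, so this bound holds for all pairs in the list with probability at least $1/2$. It therefore holds for some $\theta\in\Theta$. By (2), $n_{\rm scan}\ge\ell/C'$. □
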